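\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\title{The minimum number of violated clauses\\ just above the random $k$-SAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that, for every fixed $k\geq3$, an optimal assignment of a random
$k$-SAT formula at distance $\eps$ above the satisfiability threshold violates
$(\kappa+o(1))\,\eps n/\log(1/\eps)$ clauses. Here the number $n$ of variables
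tends to infinity first, and then $\eps$ tends to zero. The constant $\kappa$
is given by the survey propagation solution at the threshold, so the energetic
interpolation bound is asymptotically exact. In the Poisson model, averaging
over the densities in this window, we also determine the probability that the
backbone is large and the discrete set of sizes it then takes. It follows that
the survey propagation solution of zero complexity at the threshold is unique.

The proof takes two recent theorems as input: the determination of the threshold
by Achlioptas and Vorobyev, and Panchenko's zero-temperature M\'ezard--Parisi
formula. It compares the costs of constraints by observing which way they pull
a variable in rare neighbourhoods of the formula.
\end{abstract}

\section{Introduction}
Draw $\lfloor\alpha n\rfloor$ clauses independently on $n$ Boolean variables,
each with $k$ distinct variables and fair signs. Throughout, $k\geq3$ is fixed.
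Carenini~\cite{Car} proved that satisfiability is lost at a limiting density
$\alpha_c$. Achlioptas and Vorobyev~\cite{AV} then showed that $\alpha_c$ is
the value predicted by survey propagation~\cite{MZ,MMZ}, which is
$4.26678\ldots$ for $k=3$.

We study how the formula fails once this density is passed. Let $\en(F)$ be the
least number of clauses of $F$ violated by an assignment. The ratio $\en(F)/n$
converges in probability to a constant $e_k(\alpha)$~\cite{BGT}. This constant is
zero up to $\alpha_c$ and positive beyond it. Knowing the threshold does not tell
us at what rate it leaves zero.

The rate is expressed through survey propagation. Put $d=k-1$. Fix a law for a
random variable $x\in[0,1)$, called a \emph{survey}. At density $\alpha$, let
$A,A'$ be independent copies of $\prod_{i\leq N}(1-x_{i,1}\cdots x_{i,d})$,
where $N\sim\Pois(k\alpha/2)$ and all surveys are independent. Define
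\[
 G=A+A'-AA',\qquad S(\alpha)=-\E\log G,\qquad
 \kappa=-\E\log(1-x_1\cdots x_k).
\]
We call the law a \emph{critical solution} if $\Prob(x>0)>0$ and, at
$\alpha=\alpha_c$,
\begin{equation}\label{eq:sp}
 x\overset{\rm law}{=}\frac{(1-A)A'}{G},\qquad S(\alpha_c)=d\alpha_c\kappa.
\end{equation}
These are the survey propagation equation and the condition of zero complexity.
A critical solution exists by~\cite{AV}. We fix one.

\begin{theorem}\label{thm:main}
For every fixed $k\geq3$, as $\eps\downarrow0$,
\[
 e_k(\alpha_c+\eps)=(\kappa+o(1))\,\frac{\eps}{\log(1/\eps)}.
\]
\end{theorem}

Equivalently, permission to violate $\delta n$ clauses raises the threshold by
$(1+o(1))\delta\log(1/\delta)/\kappa$. For orientation, the nearly optimal
three-point law in~\cite{Vor} suggests $\kappa\approx0.089$ when $k=3$. We do
not certify this decimal.

The same argument describes the \emph{backbone}, the set of variables that take
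the same value in all optimal assignments. Let $F_n(\alpha)$ have
$\Pois(\alpha n)$ clauses, each made of $k$ independent uniform literals. Let
$\beta_n(\alpha)$ be the fraction of variables in its backbone.

\begin{theorem}\label{thm:backbone}
Fix $k\geq3$, and let $f$ be continuous on $[0,1]$ and zero near $0$. Then
\[
 \lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ \Biggl|
 \frac{\log(1/\eps)}{\eps}\int_{\alpha_c}^{\alpha_c+\eps}
 \E f(\beta_n(\alpha))\,d\alpha-\sum_{h\geq1}\frac{f(2\E x^h)}{h}\Biggr|=0.
\]
\end{theorem}

Thus, at a random density in the window, the backbone is usually small. For
each fixed $h$ it is close to $2\E x^h$ with probability about
$1/(h\log(1/\eps))$. This is the size one would expect if the optimal
assignments formed $h$ clusters.

\begin{corollary}\label{cor:unique}
For every $k\geq3$ there is exactly one critical solution. Consequently the
variational formula for $\alpha_c$ in~\cite{AV} has a unique minimizer.
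\end{corollary}

Uniqueness of this minimizer was left open in~\cite[Section 1.2]{AV}.

\paragraph{Bounds on the minimum.}
Deleting $\eps n$ arbitrary clauses gives $e_k(\alpha_c+\eps)\leq\eps$. The
deletion estimates of OpenAI~\cite{OAI} and Panchenko~\cite{Pan} give lower
bounds by a power of $\eps$. Interpolation gives better lower bounds. This
method goes back to Franz and Leone~\cite{FL} and Panchenko and
Talagrand~\cite{PT}, and its energetic form to Achlioptas and
Menchaca-M\'endez~\cite{AMM}. Vorobyev~\cite[Proposition 5.2]{Vor} uses it to
bound $y$ times the minimum, with an error of order $e^{-y}$. With a critical
solution and $y\approx\log(1/\eps)$, an inequality of that form yields the lower
half of Theorem~\ref{thm:main}. That half is therefore close to known work.
The matching upper bound is our main contribution.

The asymptotic in Theorem~\ref{thm:main} is what the one-step cavity formula of
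M\'ezard and Zecchina~\cite{MZ} gives near the threshold. Panchenko~\cite{Pan}
expresses $e_k$ exactly, but as an optimum over hierarchies with arbitrarily many
levels. The work~\cite{AV} shows that one level locates the threshold, and makes
no such claim for the energy. The case $k=2$ behaves differently: the minimum is
of order $\eps^3n$, up to a logarithmic factor~\cite{CGHS}.

\paragraph{Approach.}
We do not optimize over hierarchies. We show that the random formula itself
forces every nearly optimal hierarchy to assign the same relative costs as survey
propagation. Suppose that two large trees pull a variable in opposite directions.
The variable follows the tree that is more expensive to oppose. Every such pair
of trees occurs in the formula with a small positive frequency. The direction
taken by the variable is a property of an actual assignment, so two descriptions
of that assignment must rank the trees in the same way.

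Several tools are borrowed. We use Ruelle's cascades~\cite{Rue} as comparison
systems in the manner of Aizenman, Sims, and Starr~\cite{ASS}. Drawing information
from a small interpolation remainder follows Talagrand~\cite{Tal}. Invariance
under adding one constraint is a form of the stochastic stability of Aizenman and
Contucci~\cite{AC}. The choice among many independent sums in
Section~\ref{sec:slope} is modelled on Derrida's random energy model~\cite{Der}.

\paragraph{Proof outline.}
Sections~\ref{sec:model} and~\ref{sec:local} develop the energetic comparison for
real-valued penalties, allowing extra constraints of arbitrary shape.
Section~\ref{sec:survey} applies it to the critical solution and proves the lower
bound. Section~\ref{sec:contests} shows that nearly optimal assignments obey
survey propagation in contests between two trees. Section~\ref{sec:costs} deduces
that the costs of all small trees are determined up to one common factor
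$\lambda$.

The slope of $e_k$ is then at most about $\kappa\lambda$, and it remains to bound
$\lambda$. In Section~\ref{sec:slope} we construct a rare tree that by itself
contributes at least $e^{-(1+o(1))/\lambda}n$ violated clauses. There are at most
$\eps n$ in all, so $\lambda\leq(1+o(1))/\log(1/\eps)$.

We write $L=\log(1/\eps)$ and always assume that $\eps$ is small. Implied constants
depend only on $k$ and the critical solution, unless stated otherwise.

\section{Real-valued penalties and the comparison model}\label{sec:model}
We work with $F_n(\alpha)$ until Section~\ref{sec:assembly}.

\subsection{Trials and their costs}
An \emph{expression} is a function $X(p_1,\ldots,p_K)$ on $[0,1]^K$ that is a
minimum of finitely many sums. Each sum consists of a nonnegative constant and
some distinct arguments. We think of $p_i$ as the price of making a literal true,
so a clause is the expression $\min(p_1,\ldots,p_k)$.

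More generally, consider a weighted formula whose positions hold either literals
on \emph{private} variables or \emph{open slots}. Assign the private variables.
For each clause still unsatisfied, pay its weight or the price of one of its
slots. The least total is an expression in the slots. Every expression is
nondecreasing and $1$-Lipschitz in each argument, and
\begin{equation}\label{eq:split}
 X=\min(X^0+p_i,\ X^\infty).
\end{equation}
Here $X^0$ is $X$ with $p_i=0$, and $X^\infty\geq X^0$ is the minimum of the sums
that omit $p_i$.

A \emph{trial} $T$ consists of exponents $0<y_1<\cdots<y_r$ and a measurable
function $U=U(Z_0,\ldots,Z_r)\in[0,1]$ of independent uniform variables. We call
$Z_j$ the variable at \emph{level} $j$. For a bounded function $X$ of finitely many
independent copies of $(Z_0,\ldots,Z_r)$, define
\begin{equation}\label{eq:cost}
 X_r=X,\qquad X_{j-1}=-\frac1{y_j}\log\E_j e^{-y_jX_j},\qquad c_T(X)=\E X_0,
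\end{equation}
where $\E_j$ averages over all variables at level $j$. The \emph{cost} $c_T$ is
monotone, commutes with adding constants, and is additive over functions of
disjoint sets of copies. The cost of an expression is obtained by filling its
arguments with independent copies of $U$.

Let $D_i$ and $D_i'$ denote sums of $i$ independent copies of
$\min(U_1,\ldots,U_d)$, using disjoint copies. With independent
$I,I'\sim\Pois(k\alpha/2)$, put
\[
 S_T(\alpha)=\E_{I,I'}\,c_T(\min(D_I,D'_{I'})),\qquad
 \xi_T=c_T(\min(U_1,\ldots,U_k)),\qquad
 P_T(\alpha)=S_T(\alpha)-d\alpha\xi_T.
\]

\subsection{The two results we use}
\begin{theorem}[{\cite[Theorem 1.1 and Proposition 7.4]{AV}}]\label{thm:AV}
We have $e_k(\alpha_c)=0$, and a critical solution exists. Every minimizing
intensity in the variational formula for $\alpha_c$ is generated by a critical
solution.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2]{Pan}}]\label{thm:MP}
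For every $\alpha,\delta>0$ there is a trial with
$P_T(\alpha)\geq e_k(\alpha)-\delta$.
\end{theorem}

In the notation of~\cite{Pan}, the trial has $U=(Jh(Z_1,\ldots,Z_r))_+$, with the
fair sign $J$ generated by $Z_0$. The functional there equals $-P_T$.

\subsection{Adding one constraint}
Take a rooted tree of depth $r$ in which every internal vertex has infinitely
many children. Label the children of each vertex by the arrival times
$\Gamma_1,\Gamma_2,\ldots$ of an independent unit Poisson process. For a leaf
$\gamma$, let $E_\gamma=\sum_j y_j^{-1}\log\Gamma_{\gamma|j}$, where $\gamma|j$
is its ancestor at depth $j$. Placing independent uniform variables at all
vertices and reading them along the path to $\gamma$ gives a copy $U(\gamma)$
of $U$. For $X$ as in~\eqref{eq:cost},
\begin{equation}\label{eq:cascade}
 \E\Bigl[\inf_\gamma(E_\gamma+X(\gamma))-\inf_\gamma E_\gamma\Bigr]=c_T(X).
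\end{equation}
Indeed, for independent copies $V_i$ of $V$, the infimum of
$y^{-1}\log\Gamma_i+V_i$ exceeds $z$ with probability $\exp(-\E e^{y(z-V)})$.
It therefore has the law of $y^{-1}\log\Gamma_1-y^{-1}\log\E e^{-yV}$. Apply this
at each level, starting from the last. The terms $\log\Gamma_1$ contribute
constants independent of $X$, which are finite because $y_j<y_{j+1}$.

A \emph{real argument} is the indicator that a fresh uniform literal is false
under the assignment $\sigma$. A \emph{trial argument} is a fresh copy $U(\gamma)$.
A \emph{system} $H(\sigma,\gamma)$ is the sum of $E_\gamma$ and finitely many
expressions filled with such arguments. An ordinary formula is a system with no
trial arguments. The \emph{gap} of an added term $X$ is
\[
 \Delta_H(X)=\inf_{\sigma,\gamma}(H+X)-\inf_{\sigma,\gamma}H.
\]
Given $H$, let $B(z)$ and $C(z)$ be the probabilities that a real argument and a
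trial argument, respectively, have gap greater than $z$. Two minima commute, so
\begin{equation}\label{eq:insert}
 \Delta_H(\min_i p_i)=\min_i\Delta_H(p_i).
\end{equation}
This is the real-valued form of the insertion identity in~\cite{AMM,Vor}; see
also~\cite[Remark 2.3]{Pan}. A minimum of $j$ real and $j'$ trial arguments thus
has mean gap $\int_0^1B^jC^{j'}dz$.

Put $\rho(H)=\int_0^1|B-C|\,dz$. By~\eqref{eq:split},
\[
 \inf(H+X)=\inf(H+X^0)+\min(\Delta_{H+X^0}(p_i),D),
\]
where $D\geq0$ does not depend on $p_i$. Hence, with the other arguments fixed,
\begin{equation}\label{eq:switch}
 \bigl|\E[\Delta_H(X)\mid p_i\text{ real}]-\E[\Delta_H(X)\mid p_i\text{ trial}]\bigr|
 \leq\rho(H+X^0).
\end{equation}

\section{The local inequality and its remainder}\label{sec:local}
A \emph{site} is the minimum of one real and $d$ trial arguments. For
$t\in[0,1]$, the \emph{$t$-system} contains $\Pois(t\alpha n)$ real clauses,
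$\Pois((1-t)k\alpha n)$ sites, and $\Pois(td\alpha n)$ minima of $k$ trial
arguments. Let $\phi(t)=\E[\inf H-\inf E_\gamma]$. At $t=0$ the variables can be
optimized separately, so~\eqref{eq:cascade} gives
\begin{equation}\label{eq:ends}
 \phi(0)=nS_T(\alpha),\qquad \phi(1)=\E\en(F_n(\alpha))+nd\alpha\xi_T.
\end{equation}
For $B,C\geq0$ we have
\[
 B^k-kBC^d+dC^k=kd\int_C^Bw^{k-2}(B-w)\,dw\geq|B-C|^k,
\]
as one sees by replacing $w^{k-2}$ with $(w-\min(B,C))^{k-2}$.
Differentiating the Poisson means and using Jensen's inequality, we obtain, for
$\alpha\geq1$,
\begin{equation}\label{eq:local}
 \phi'(t)=\alpha n\,\E\int_0^1(B^k-kBC^d+dC^k)\,dz\geq n\,(\E\rho(H))^k.
\end{equation}
In particular $e_k(\alpha)\geq P_T(\alpha)$ for every trial. The computation
in~\eqref{eq:local} is unaffected by further independent terms in $H$. We use
the remainder on its right side in two ways. First, it pays for a small number
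of extra constraints, for which no convexity is available.

\begin{lemma}\label{lem:attach}
Let $\alpha\geq1$, and let $X$ be an expression with $K\geq1$ real arguments.
For every trial,
\[
 \E\bigl[\en(F_n(\alpha))+\Delta_{F_n(\alpha)}(X)\bigr]
 \geq nP_T(\alpha)+c_T(X)-K(K/n)^{1/d}-2K^{2/3}.
\]
\end{lemma}
\begin{proof}
Put $\tau=K^{-1/3}$ and add $X$ to the $t$-system. Independently, make each
argument zero with probability $\tau$, real with probability $(1-\tau)t$, and
trial otherwise. Let $K_0$ be the number of zero arguments.
By~\eqref{eq:switch}, the arguments of $X$ contribute to $\phi'(t)$ at least
\[
 -\sum_{i=1}^K\E[\rho(H)\mid p_i\text{ is declared zero}]
 =-\tau^{-1}\E[K_0\rho(H)]\geq-K\E\rho(H)-K^{2/3}.
\]
The last step uses $\rho\leq1$ and $\E|K_0-K\tau|\leq\sqrt{K\tau}$. Since
$nw^k-Kw\geq-K(K/n)^{1/d}$ for $w\geq0$, equation~\eqref{eq:local} gives
$\phi'(t)\geq-K(K/n)^{1/d}-K^{2/3}$. At $t=0$, the zero arguments lower the cost
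of $X$ by at most $K\tau$ on average. At $t=1$, they can only lower the minimum.
Integration proves the lemma.
\end{proof}

Second, a nearly optimal trial has a small remainder. It therefore computes the
gaps of a system close to the original formula. A \emph{variant} of an expression
declares each argument to be real, trial, or zero.

\begin{lemma}\label{lem:trial}
Fix $\alpha\geq1$, $\delta\in(0,1)$, and a finite family $\mathcal X$ of
expressions. There is a trial with $P_T(\alpha)\geq e_k(\alpha)-\delta$ and the
following property. For all large $n$ there is $t\in[1-\delta,1]$ such that
\begin{equation}\label{eq:transfer}
 |\E\Delta_H(X)-c_T(X)|\leq\delta\qquad(X\in\mathcal X).
\end{equation}
Here $X$ has real arguments, and $H$ is the $t$-system together with
$\Pois(\sqrt n)$ independent copies of each variant of each member of $\mathcal X$.
\end{lemma}
\begin{proof}
Choose $T$ by Theorem~\ref{thm:MP}, with an error $\delta'$ much smaller than
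$\delta$. The variants change~\eqref{eq:ends} by $O_{\mathcal X}(\sqrt n)$, so
$\phi(1)-\phi(0)\leq2\delta'n$ for large $n$. By~\eqref{eq:local}, some
$t\in[1-\delta,1]$ has $\E\rho(H)\leq(2\delta'/\delta)^{1/k}$.

One more copy of a variant changes the law of $H$ by $o(1)$ in total variation.
Switch the arguments of $X$ from real to trial one at a time.
By~\eqref{eq:switch}, each switch changes the mean gap by at most
$\E\rho(H)+o(1)$. When all arguments are trial, the mean gap equals $c_T(X)$.
This follows by applying~\eqref{eq:cascade} to $\min_\sigma H-E_\gamma$, with and
without $X$, and using additivity. Taking $\delta'$ small enough
gives~\eqref{eq:transfer}.
\end{proof}

\section{The critical solution and its moments}\label{sec:survey}
\begin{lemma}\label{lem:moments}
A critical solution has $\E(1-x)^{-\theta}<\infty$ for every $\theta>0$.
\end{lemma}
\begin{proof}
Let $\mu=k\alpha_c/2$. The variable $Z=-\log A$ is a sum of $\Pois(\mu)$ copies of
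$Y=-\log(1-x_1\cdots x_d)$. In~\eqref{eq:sp} we have $1-x=A/G\geq A$. Therefore
$Z$ stochastically dominates $-\log(1-x)$, and
$\Prob(Y>z)\leq\Prob(Z>z)^2$ because $d\geq2$.

Put $M_K(\theta)=\E e^{\theta\min(Z,K)}$. For every $z_0>0$,
\[
 \log M_K(\theta)\leq\mu\int_0^K\theta e^{\theta z}\Prob(Z>z)^2dz
 \leq\mu(e^{\theta z_0}-1)+\mu\Prob(Z>z_0)(M_K(\theta)-1).
\]
Choose $z_0$ with $\mu\Prob(Z>z_0)\leq1/4$, and then $\theta_0>0$ with
$\mu(e^{\theta_0z_0}-1)\leq1/4$. The inequality excludes $M_K(\theta)=2$ for
$\theta\leq\theta_0$. By continuity, $M_K(\theta_0)<2$ for all $K$.

So $Z$ has an exponential moment. If it has one of order $\theta$, then
$\Prob(Y>z)=O(e^{-2\theta z})$. Hence $Y$, and therefore $Z$, has one of order
$3\theta/2$. Iterating completes the proof.
\end{proof}

Adding a clause to the product $A'$ multiplies $G$ by
$1-x_1\cdots x_d\,(1-A)A'/G$. At $\alpha_c$, the last quotient is a further
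independent survey. Thus $S'(\alpha_c)=k\kappa$. Lemma~\ref{lem:moments} also
bounds $S''$ near $\alpha_c$. Together with~\eqref{eq:sp}, this gives
\begin{equation}\label{eq:psi}
 \Psi(\alpha):=S(\alpha)-d\alpha\kappa
 =\kappa(\alpha-\alpha_c)+O((\alpha-\alpha_c)^2).
\end{equation}

Let $T_y$ be the trial with the single exponent $y$ in which $Z_0$ generates a
survey $x$ and $U=\ind\{Z_1<x\}$. For an expression with integer constants, let
$Q$ be the probability that it vanishes, given the surveys. Then
\begin{equation}\label{eq:hard}
 y\,c_{T_y}(X)\geq-\E\log(Q+e^{-y})\geq-\E\log Q-e^{-y}\E Q^{-1}.
\end{equation}
For $\min(D_I,D'_{I'})$ we have $Q=G\geq A$, and $\E A^{-1}<\infty$. Also
$y\xi_{T_y}\leq\kappa$. Hence, near $\alpha_c$,
\begin{equation}\label{eq:onestep}
 yP_{T_y}(\alpha)\geq\Psi(\alpha)-O(e^{-y}).
\end{equation}
Taking $y=L+\log L$ proves the lower half of Theorem~\ref{thm:main}:
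\begin{equation}\label{eq:lower}
 e_k(\alpha_c+\eps)\geq(\kappa-o(1))\,\eps/L.
\end{equation}

\section{Contests in a nearly optimal assignment}\label{sec:contests}
\subsection{Trees that pull on one variable}
We define branches and bundles recursively, together with their values.
\begin{itemize}
\item A \emph{branch} is either a \emph{leaf}, with value $\min(p_1,\ldots,p_d)$,
or a $d$-tuple of bundles $g_1,\ldots,g_d$, with value
$\min(1,X_{g_1},\ldots,X_{g_d})$.
\item A \emph{bundle} $g$ is a finite list of branches. Its value $X_g$ is the sum
of their values.
\end{itemize}
Different leaves have different arguments. The size $|g|$ counts branches at all
depths. We write $Ng$ for the concatenation of $N$ copies of $g$, and $b$ for the
bundle consisting of one leaf.

Give each argument an independent survey $x$, and make it one with probability
$x$ and zero otherwise. Let $Q_g$ be the probability that $X_g=0$, given the
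surveys, and set
\[
 c_*(g)=-\E\log Q_g.
\]
Since $Q_g\geq\prod(1-x)$, with the product over all arguments, the $L^p$ norm of
$\log Q_g$ is $O_p(|g|)$ for every $p$.

Two bundles $g_0,g_1$ define a tree formula, which we call a \emph{contest}. It
has a root variable $v$. Each branch of $g_1$ is a clause containing $\bar v$,
and each branch of $g_0$ is a clause containing $v$. The other $d$ positions of a
leaf are open slots. Those of any other branch hold literals
$\ell_1,\ldots,\ell_d$ on new private variables. The branches of its $i$-th bundle
are then clauses containing $\bar\ell_i$, and so on.

Making $\ell_i$ false satisfies these clauses at no cost. By induction, the least
cost of the tree when $v=i$ is $X_{g_i}$. The value of the contest is therefore
$\min(X_{g_0},X_{g_1})$. Its size is $|g_0|+|g_1|$. We measure the chance of an
\emph{upset}, a false root, by
\[
 u(g_0,g_1)=\E\min(1,Q_{g_0}/Q_{g_1}).
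\]

Order the clauses of $F_n(\alpha)$ by independent uniform labels. A variable is
the root of an \emph{occurrence} of the contest if, reading clauses in this order,
we find exactly this tree around it. The private variables must be distinct and
have no other appearances. The open slots may hold any other variables. The
limiting fraction of variables that are roots of occurrences is
\[
 \varrho=\prod_\ell\Prob(\Pois(k\alpha/2)=N_\ell).
\]
The product runs over both literals of each private variable, and $N_\ell$ counts
the branches hanging from $\ell$. Thus, near $\alpha_c$,
\begin{equation}\label{eq:density}
 \log(1/\varrho)=O\Bigl(\sum_\ell(1+N_\ell)\log(2+N_\ell)\Bigr).
\end{equation}

\subsection{Upsets are rare}
\begin{lemma}\label{lem:upset}
Fix $\alpha\in[\alpha_c,\alpha_c+\eps]$ and a contest of size at most $L^{1/2}$.
Let $\sigma$ be a random assignment, depending on $F_n(\alpha)$ in any way, that
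violates at most $2\eps n$ clauses in expectation. The expected number of
occurrences whose root is false under $\sigma$ is at most
$O(u+L^{-5})\varrho n+o(n)$.
\end{lemma}
\begin{proof}
Write this expected number as $\zeta n$. We penalize true roots at some
occurrences and apply Lemma~\ref{lem:attach}. Let $M=O(L^{1/2})$ be the number of
private variables, and put
\[
 \eta=\sqrt\eps,\qquad y=L,\qquad J=\lfloor\eta n/M\rfloor,\qquad m=JM.
\]

\emph{Step 1: separating the trees.}
Thin the formula to density $\alpha_c$. We expose $m$ variables one at a time.
Each is either chosen uniformly among the unexposed variables, or read from an
open slot of an exposed clause. On exposing a variable $v$, do the following.
\begin{itemize}
\item Redraw every other open slot that holds $v$, uniformly among the remaining
unexposed literals.
\item Expose the remaining clauses containing $v$, leaving their other positions
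as open slots. Delete those that contain $v$ twice.
\item Add a Poisson number of such clauses of each sign, with mean $O(\eta)$,
to bring the mean number of each sign up to $k\alpha_c/2$.
\end{itemize}
Each step changes $O(\eta)$ clauses in expectation. Throughout, the open slots
hold independent uniform unexposed literals. The unexposed clauses remain a
Poisson formula on the unexposed variables.

Organize the steps into $J$ rounds of $M$ steps. A round begins at a uniformly
chosen root and follows the contest for as long as the exposed clauses match it.
It \emph{succeeds} if the whole contest is found. After a mismatch, it completes
its $M$ steps with uniformly chosen variables. The result is a formula
$F_{n-m}(\alpha')$, where $\alpha'=\alpha_c(1-m/n)^d$, with $J$ independent
forests attached at uniform literals. It differs from the original formula in
$O(\eps n)$ clauses in expectation. Each round succeeds with probability
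$\varrho_c\leq2\varrho$, the value of $\varrho$ at $\alpha_c$.

Given $\sigma$, the original formula, and the past, each root is uniform on at
least $(1-\eta)n$ variables. If it is the root of an original occurrence, the
round succeeds unless one of its variables is affected by a deletion, a redraw,
or an addition. Therefore a round succeeds with a false root with probability at
least $\zeta-O(M\eta)$.

\emph{Step 2: the cost of one round.}
Give the open slots independent surveys. Let $Q$ be the probability that the
forest of one round has value zero. Exposing a uniformly chosen variable
multiplies $Q$ by an independent copy of $G$. Exposing the variable in a slot
also multiplies $Q$ by $G$, and replaces the survey of that slot by $(1-A)A'/G$.
This is the probability that the literal is forced false, given that the new
variable has no conflict. By~\eqref{eq:sp}, it has the same law as the old survey.
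The choice of the next step does not depend on the surveys. Induction gives
\begin{equation}\label{eq:round}
 -\E\log Q=MS(\alpha_c).
\end{equation}
Moreover $Q\geq\prod(1-x)$ over at most $d\cdot\Pois(k\alpha_cM)$ slots, because
a tree formula is satisfiable when all its slots are usable.
Lemma~\ref{lem:moments} gives $\E Q^{-1}\leq e^{O(M)}$.

In a successful round, add a penalty $1/y$ for a true root. If $X$ is the
resulting value, then
\[
 \E_1e^{-yX}\leq e^{-1}Q+Q_{g_0}+e^{-y},\qquad Q\geq\max(Q_{g_0},Q_{g_1}).
\]
Consequently
\[
 -\log\E_1e^{-yX}\geq-\log Q+1-3\min(1,Q_{g_0}/Q_{g_1})-3e^{-y}/Q.
\]
Use~\eqref{eq:hard} for unsuccessful rounds. The expected $T_y$-cost of a round,
multiplied by $y$, is then at least
$MS(\alpha_c)+\varrho_c(1-3u)-e^{O(M)-y}$.

\emph{Step 3: comparison.}
Let $\en'$ be the minimum for the modified formula with these penalties.
By~\eqref{eq:sp} and~\eqref{eq:psi},
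\[
 (n-m)\Psi(\alpha')=-mS(\alpha_c)+O(\eta^2n).
\]
This cancels the sum of~\eqref{eq:round} over all rounds. The number of open slots
is at most $d\cdot\Pois(k\alpha_cm)$. Apply Lemma~\ref{lem:attach} conditionally on
the forests, and use~\eqref{eq:onestep}. We get
\[
 y\,\E\en'\geq J\varrho_c(1-3u)-e^{O(M)}\eps n-O(y\eta^{k/d}n)-o(n).
\]
Evaluating the same formula at $\sigma$ gives
\[
 y\,\E\en'\leq O(y\eps n)+J(\varrho_c-\zeta+O(M\eta)).
\]
It follows that $\zeta\leq6u\varrho+e^{O(M)}L\eta^{1/d}+o(1)$.
By~\eqref{eq:density}, both $e^{O(M)}$ and $1/\varrho$ are $\eps^{-o(1)}$. So the
middle term is at most $L^{-5}\varrho$ when $\eps$ is small.
\end{proof}

\subsection{Attaching a contest}
We now fix the systems under study. Let $\mathcal X$ consist of the $k$-clause and
the values of all bundles and contests of size at most $L^2$. Include also the
values of these contests when the clauses at the root have weight two. For
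$\alpha\in(\alpha_c,\alpha_c+\eps]$, let $H$ be either of the following:
\begin{enumerate}
\item[(a)] the formula $F_n(\alpha)$;
\item[(b)] the system of Lemma~\ref{lem:trial}, with $\delta$ sufficiently small
in terms of $\alpha$ and $\eps$.
\end{enumerate}
In case (b) we may assume $t\alpha\geq\alpha_c$, and we keep $T$ for the trial.

A \emph{minimizer} is chosen uniformly among the assignments minimizing
$\inf_\gamma H(\sigma,\gamma)$. Compare it with an optimal assignment for the real
clauses alone. The number of real clauses it violates exceeds their minimum by at
most the number of sites plus the total range of the variants. Since
$e_k(\alpha)\leq\eps$, it violates at most $2\eps n$ real clauses in expectation
for large $n$.

\begin{lemma}\label{lem:plant}
Attach to $H$ a contest of size at most $L^2$, with $M$ new private variables and
uniform literals in its slots. Up to renaming and an error $o(1)$ in total
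variation, the result has the law of the same system on $n+M$ variables.
For its minimizer,
\begin{align}
 \Prob(\text{the root lies in a violated clause})&\leq4k\eps/\varrho+o(1),
 \label{eq:violated}\\
 \Prob(\text{the root is false})&=O(u+L^{-5})+o(1).\label{eq:false}
\end{align}
The second estimate assumes that the size is at most $L^{1/2}$.
\end{lemma}
\begin{proof}
In the system on $n+M$ variables, let $N$ count occurrences whose private variables
meet no site or variant. Two independent roots have asymptotically independent
neighbourhoods, so $N/\E N\to1$ in $L^1$. For small $\delta$ and large $n$, we also
have $\E N\geq\frac23\varrho n$.

Condition on such an occurrence at a uniformly chosen variable. By the independence
of a Poisson process on disjoint sets, we obtain the contest attached to a system
on the other $n$ variables. Its Poisson means differ from those of $H$ by factors
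$1+O_M(1/n)$, which is negligible in total variation. The conditioned law has
density $N/\E N$, and its root is uniform among the $N$ occurrences. This proves
the first assertion.

At most $2k\eps(n+M)$ variables lie in violated clauses on average, which
gives~\eqref{eq:violated}. Lemma~\ref{lem:upset}, applied to the real clauses,
gives~\eqref{eq:false}.
\end{proof}

The contest with two empty bundles is an isolated variable. Thus adding a bounded
number of variables to the system changes the mean gap of a fixed expression
by $o(1)$.

\section{From contests to costs}\label{sec:costs}
For a bundle $g$, put $c(g)=\E\Delta_H(X_g)$ in case (a), and $c(g)=c_T(X_g)$ in
case (b). In both cases define
\[
 \lambda=c(b)/c_*(b).
\]
In case (a), all statements below hold for sufficiently large $n$.

\begin{proposition}\label{prop:rigid}
In both cases, every bundle of size at most $L^{1/20}$ satisfies
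\begin{equation}\label{eq:rigid}
 |c(g)-\lambda c_*(g)|\leq\lambda L^{-1/20}+L^{-2}.
\end{equation}
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:order}
 c(g_1)\leq c(g_0)+L^{-2}
 \quad\text{if }|g_0|+|g_1|\leq L^{1/2}\text{ and }u(g_0,g_1)\leq L^{-5}.
\end{equation}
Attach the contest to $H$. If the root is true in the minimizer, then
\[
 \Delta_H(X_{g_1})=\Delta_H(\min(X_{g_0},X_{g_1}))\leq\Delta_H(X_{g_0}).
\]
Otherwise use $\Delta_H(X_{g_1})\leq|g_1|$. Now~\eqref{eq:false}
gives~\eqref{eq:order}, with the help of~\eqref{eq:transfer} in case (b).

Next we show that
\begin{equation}\label{eq:additive}
 |c(Ng)-Nc(g)|\leq L^{-2}\quad\text{if }N|g|\leq L^{1/3}.
\end{equation}
In case (b) the cost is exactly additive. In case (a), consider the contest with
$g_1=g$ and $g_0=\lfloor L^{2/5}\rfloor b$. The variable
$\log(Q_{g_1}/Q_{g_0})$ has mean of order $L^{2/5}$, and its centred $L^p$ norm is
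$O_p(L^{1/3})$. So $u\leq L^{-5}$.

Attach $N$ independent copies of this contest. By repeated use of
Lemma~\ref{lem:plant}, their total mean gap is $N$ times the mean gap of one copy,
up to $o(1)$. Each root is false with probability $O(L^{-5})$, since any copy can
be regarded as the last one attached. When all roots are true, the total gap equals
that of the $N$ copies of $X_g$. The same holds for a single copy. The error is
therefore $O(N^2|g|L^{-5})$, which proves~\eqref{eq:additive}.

Now take $N=\lceil L^{1/4}\rceil$, and let $N'$ be the least integer with
\[
 N'c_*(b)\geq Nc_*(g)+\tfrac12L^{1/5}.
\]
Then $N'=O(L^{3/10})$. The variable $\log(Q_{Ng}/Q_{N'b})$ has mean at least
$L^{1/5}/2$ and is a sum of independent terms. By the Marcinkiewicz--Zygmund
inequality, its centred $L^p$ norm is
\[
 O_p(|g|\sqrt N+\sqrt{N'})=O_p(L^{7/40}).
\]
Markov's inequality with $p=240$ gives $u(N'b,Ng)\leq L^{-5}$.
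By~\eqref{eq:order} and~\eqref{eq:additive}, $Nc(g)\leq N'c(b)+3L^{-2}$.
Dividing by $N$ gives the upper bound in~\eqref{eq:rigid}.

For the lower bound, take the greatest $N'$ with
$N'c_*(b)\leq Nc_*(g)-L^{1/5}/2$ and exchange the two sides of the contest. If this
$N'$ is less than one, then $c_*(g)\leq L^{-1/20}$ and the bound follows from
$c(g)\geq0$.
\end{proof}

Let $z$ be uniform on $[0,1]$. In case (a), let $\nu$ be the law of $B(z)$. In
case (b), let $\nu$ be the law of $C(z)$ for the system consisting of $E_\gamma$
alone. By~\eqref{eq:cascade} and~\eqref{eq:insert}, the cost of a minimum of $j$
arguments is $\int w^j\,d\nu$ in either case. Write $m_h=\E x^h$.

\begin{corollary}\label{cor:tails}
For every continuous $f$ on $[0,1]$,
\begin{equation}\label{eq:tails}
 \int w^df(w)\,d\nu=\lambda\sum_{h\geq1}\frac{m_h^df(m_h)}h+o(\lambda+1/L)
\end{equation}
as $\eps\downarrow0$, with an error bound that does not depend on $\alpha$, $T$,
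or large $n$. In particular
\begin{equation}\label{eq:clausecost}
 \int w^k\,d\nu=\lambda\kappa+o(\lambda+1/L).
\end{equation}
\end{corollary}
\begin{proof}
For each $j\in1+(d-1)\mathbb N$ there is a bundle with $j$ leaves in which every
bundle has one branch. Its value is the minimum of $dj$ arguments. Its survey
cost is $-\E\log(1-x_1\cdots x_{dj})=\sum_hm_h^{dj}/h$.
Proposition~\ref{prop:rigid} therefore proves~\eqref{eq:tails} when $f$ is a
polynomial in $w^{d(d-1)}$. These polynomials are dense in $C[0,1]$, and
$\int w^d\,d\nu=\lambda c_*(b)$ controls the approximation error. Taking $f(w)=w$
gives~\eqref{eq:clausecost}.
\end{proof}

\section{The slope of the minimum}\label{sec:slope}
In this section we work in case (b). We determine the scale that the contests
leave free.

\begin{proposition}\label{prop:scale}
For each fixed $\theta\in(0,1)$ and all sufficiently small $\eps$, we have
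$\lambda\leq(1+2\theta)/L$.
\end{proposition}

For the proof we may assume $\lambda\geq1/L$. Constants may now depend on
$\theta$. Put
\[
 a=-\log\E(1-x_1\cdots x_d)>0,\qquad
 \ell=\Bigl\lfloor\frac{\log L}{40a}\Bigr\rfloor,\qquad s=\frac{1+\theta}\lambda.
\]
Consider one branch whose $d$ bundles are $\lfloor L^{1/25}\rfloor b$. Its cost is
at most one. By a union bound and Jensen's inequality, its survey cost is at least
$a\lfloor L^{1/25}\rfloor-\log d$. Thus~\eqref{eq:rigid} gives
\begin{equation}\label{eq:small}
 \lambda=O(L^{-1/25}),
\end{equation}
and in particular $s\to\infty$.

\subsection{Cutting the hierarchy}
Let $X^{(s)}$ be the result of performing the recursion~\eqref{eq:cost} only for
the exponents greater than $s$. It is a function of the remaining levels, which
we call \emph{coarse}. The map $X\mapsto X^{(s)}$ is monotone and additive over
disjoint copies, and it preserves $c_T$. We need three estimates:
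\begin{gather}
 \exp\bigl(-s(\min\nolimits_iX_i)^{(s)}\bigr)\leq\sum\nolimits_i\exp(-sX_i^{(s)}),
 \label{eq:mink}\\
 -s^{-1}\log\E\exp(-sX^{(s)})\leq c_T(X)\leq\E X^{(s)},\label{eq:jensen}\\
 c_T(V+s^{-1}\ind_{\mathcal A})-c_T(V)\geq s^{-1}e^{-s-1}\Prob(\mathcal A).
 \label{eq:tilt}
\end{gather}
In~\eqref{eq:tilt}, both $V\in[0,1]$ and the event $\mathcal A$ depend only on
the coarse levels.

A step with exponent $y>s$ replaces $e^{-sX}$ by its $L^{y/s}$ norm, so
Minkowski's inequality gives~\eqref{eq:mink}. The coarse exponents are at most
$s$, so Jensen's inequality gives~\eqref{eq:jensen}.

For~\eqref{eq:tilt}, put $X=V+w\ind_{\mathcal A}$ with $0\leq w\leq1/s$. Let $q$ be
the last coarse level, and put $y_0=0$. The derivative of $c_T(X)$ in $w$ is the
probability of $\mathcal A$ under the density
\[
 \prod_{j=1}^qe^{-y_j(X_j-X_{j-1})}
 =\exp\Bigl(-y_qX+\sum_{j=0}^{q-1}(y_{j+1}-y_j)X_j\Bigr)\geq e^{-s-1}.
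\]
Integrating in $w$ proves the estimate.

\subsection{Some leaves are expensive}
Let $Y=X_b^{(s)}$ be the coarse value of one leaf. The next lemma says that it
often exceeds the scale $\lambda$ by a growing factor.

\begin{lemma}\label{lem:expensive}
There is a constant $\pi_0>0$ such that
$\Prob(Y\geq\frac12\lambda\log\ell)\geq\pi_0$.
\end{lemma}
\begin{proof}
We estimate two exponential moments of $Y$ by offering a choice among many sums.
Let $O_d$ be the bundle with one branch, whose $d$ bundles are $\ell b$. Let
$O_{dR}$ have one branch, whose $d$ bundles are $O_R$. The value of $O_R$ is the
minimum of $1$ and $R$ independent copies of $X_{\ell b}$.

Write $Q_{O_R}=1-\prod_{i\leq R}(1-q_i)$, where the $q_i$ are independent copies of
$Q_{\ell b}$ and have mean $e^{-a\ell}$. Then
\begin{equation}\label{eq:or}
 a\ell-\log R\leq c_*(O_R)\leq(1-e^{-a\ell})^{R-1}\,\ell c_*(b).
\end{equation}
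The first bound uses $Q_{O_R}\leq\sum q_i$ and Jensen's inequality. The second uses
$-\log(1-w(1-q_1))\leq-w\log q_1$ with $w=\prod_{i\geq2}(1-q_i)$.
Below we always have $R=O(\ell e^{a\ell})$. Hence $|O_R|\leq L^{1/20}$ and
\eqref{eq:rigid} applies.

First let $R$ be the least power of $d$ with $R\geq\ell e^{a\ell}$. Then
$c_*(O_R)=o(1)$, so $s\,c(O_R)=o(1)$. By~\eqref{eq:mink} and~\eqref{eq:jensen},
\[
 e^{-s\,c(O_R)}\leq e^{-s}+R\,(\E e^{-sY})^\ell.
\]
Therefore
\begin{equation}\label{eq:momlow}
 \E e^{-(1+\theta)Y/\lambda}\geq e^{-a}-O(\ell^{-1}\log\ell).
\end{equation}

Next let $Y_1,\ldots,Y_\ell$ be independent copies of $Y$. For an integer
$1\leq j\leq\lceil a\ell\rceil$, put $P_j=\Prob(\sum Y_i\leq\lambda j)$. Suppose
that $P_j\geq e^{-a\ell}$, and let $R$ be the least power of $d$ with
$R\geq3(\log L)/P_j$. Monotonicity and~\eqref{eq:jensen} give
\[
 c(O_R)\leq\lambda j+(1-P_j)^R\leq\lambda j+L^{-3}.
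\]
Comparing with~\eqref{eq:rigid} and~\eqref{eq:or}, we find
$a\ell-\log R\leq j+1$. Thus $P_j=O(\ell e^{j-a\ell})$. This bound is also true
when $P_j<e^{-a\ell}$. Summing over $j$ gives
\[
 (\E e^{-Y/\lambda})^\ell\leq\sum_je^{1-j}P_j+e^{-a\ell}=O(\ell^2e^{-a\ell}),
\]
and hence
\begin{equation}\label{eq:momup}
 \E e^{-Y/\lambda}\leq e^{-a}+O(\ell^{-1}\log\ell).
\end{equation}

Set $V=e^{-Y/\lambda}\in[0,1]$ and $v_0=(1+e^{-a})/2$. By~\eqref{eq:momup} and
Markov's inequality, $\Prob(V\leq v_0)$ is bounded below by a positive constant.
Subtracting~\eqref{eq:momlow} from~\eqref{eq:momup} gives
$\E V(1-V^\theta)=O(\ell^{-1}\log\ell)$. So
$\Prob(\ell^{-1/2}<V\leq v_0)\to0$. The remaining mass lies on
$V\leq\ell^{-1/2}$, as required.
\end{proof}

\subsection{A tree that forces violations}
\begin{proof}[Proof of Proposition~\ref{prop:scale}]
We add many expensive leaves together. A single variable of very high degree
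would be too rare, so we use three generations. Put
\[
 v=\tfrac12\lambda\log\ell,\qquad N_1=\lceil\log\ell\rceil,\qquad N_2=\ell,\qquad
 N_3=\Bigl\lceil\frac8{N_1N_2v}\Bigr\rceil.
\]
By~\eqref{eq:small}, $N_1N_2v\to0$. Let $h_1=N_1b$. For $i=2,3$, let $h_i$ consist
of $N_i$ branches, each made of $d$ copies of $h_{i-1}$. Consider the contest in
which each side is one branch made of $d$ copies of $h_3$.

It has $2d^3N_1N_2N_3=O(1/v)=o(s)$ leaves, and its size is at most $L^2$. Since
$\log N_3=O(\ell)$, equation~\eqref{eq:density} gives
\begin{equation}\label{eq:rare}
 \log(1/\varrho)=O\Bigl(\frac1v\Bigl(\log N_1+\frac{\log N_2}{N_1}
 +\frac{\log N_3}{N_1N_2}\Bigr)\Bigr)
 =O\Bigl(\frac{\log\log\ell}{\lambda\log\ell}\Bigr)=o(s).
\end{equation}
Let $W_i$ be its value when the two clauses at the root have weight $i$. Thus $W_i$
is the minimum of $i$ and $2d$ copies of $X_{h_3}$.

Let $\mathcal A$ be the event that every leaf has coarse value at least $v$.
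Lemma~\ref{lem:expensive} gives $\Prob(\mathcal A)\geq e^{-o(s)}$.
By~\eqref{eq:mink}, the coarse value of a branch is at least the minimum of $1$
and the coarse values of its bundles, less $(\log k)/s=o(v)$. On $\mathcal A$,
the copies of $h_1,h_2,h_3$ therefore have coarse values at least
\[
 N_1v,\qquad N_1N_2v/2,\qquad N_1N_2N_3v/4\geq2,
\]
respectively. Applying~\eqref{eq:mink} once more gives $W_2^{(s)}\geq3/2$ on
$\mathcal A$. Everywhere, $W_1^{(s)}\leq\min(1,W_2^{(s)})$. Hence
$W_2^{(s)}\geq W_1^{(s)}+s^{-1}\ind_{\mathcal A}$, and~\eqref{eq:tilt} yields
\begin{equation}\label{eq:forced}
 c_T(W_2)-c_T(W_1)\geq e^{-(1+o(1))s}.
\end{equation}

Now attach this contest to $H$. Doubling the weights at the root raises the minimum
by at most one. It does not raise it at all if the minimizer satisfies both
clauses. By~\eqref{eq:transfer} and~\eqref{eq:violated},
\[
 c_T(W_2)-c_T(W_1)\leq5k\eps/\varrho.
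\]
Together with~\eqref{eq:rare} and~\eqref{eq:forced}, this gives
$\eps\geq e^{-(1+o(1))s}$. Equivalently, $\lambda\leq(1+\theta+o(1))/L$.
\end{proof}

\subsection{Integrating the slope}
We first check that
\begin{equation}\label{eq:derivative}
 S_T'(\alpha)=k\xi_T+O(L^{-2}).
\end{equation}
Differentiating the Poisson means gives
\[
 S_T'(\alpha)=k\,\E_{I,I'}\bigl[c_T(\min(D_I,D'_{I'+1}))-c_T(\min(D_I,D'_{I'}))\bigr].
\]
The bracket lies in $[0,1]$, and both terms are costs of contests.
By~\eqref{eq:transfer}, we may replace them by mean gaps in $H$. The error is
$O(\delta)+\Prob(I+I'+1>L^2)$.

After this replacement the expectation has a direct meaning. We join a new
variable to $H$ by $\Pois(k\alpha/2)$ clauses of each sign, and take the gap of one
further clause containing it. Up to $O(\delta)+o(1)$ in total variation, the
enlarged system is the system on $n+1$ variables, and the new variable is a
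uniformly chosen one. So the expectation is the mean gap of a uniform $k$-clause,
up to the same error. By the remark after Lemma~\ref{lem:plant} and
by~\eqref{eq:transfer}, this mean gap is $\xi_T+O(\delta)+o(1)$. This
proves~\eqref{eq:derivative}.

Since $\xi_T=\int w^k\,d\nu$, equation~\eqref{eq:clausecost} and
Proposition~\ref{prop:scale} now give
\[
 P_T'(\alpha)=S_T'(\alpha)-d\xi_T=\xi_T+O(L^{-2})\leq(1+3\theta)\kappa/L.
\]
Also $|P_T''|\leq2k^2$ for every trial, because one leaf changes a cost by an
amount in $[0,1]$. For $\alpha_c\leq\alpha'<\alpha$, we have
$e_k(\alpha')\geq P_T(\alpha')$ and $e_k(\alpha)\leq P_T(\alpha)+\delta$. Letting
$\delta\downarrow0$, we obtain
\[
 e_k(\alpha)-e_k(\alpha')\leq(1+3\theta)\frac\kappa L(\alpha-\alpha')
 +k^2(\alpha-\alpha')^2.
\]
Sum this over a fine partition of $[\alpha_c,\alpha_c+\eps]$, and use
$e_k(\alpha_c)=0$. The result is
\begin{equation}\label{eq:upper}
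 e_k(\alpha_c+\eps)\leq(1+3\theta)\kappa\eps/L
\end{equation}
for every fixed $\theta\in(0,1)$ and all sufficiently small $\eps$.

\section{Fixed clause count, the backbone, and uniqueness}\label{sec:assembly}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the Poisson model, combine~\eqref{eq:lower} and~\eqref{eq:upper}. To pass to
$\lfloor\alpha n\rfloor$ clauses on distinct variables, adjust the count and redraw
the clauses that repeat a variable. This changes $O(\sqrt n)$ clauses in
expectation. Each change moves the minimum by at most one, so the two models have
the same limit $e_k$. The same Lipschitz property bounds the variance of the
minimum by $O(n)$, which gives convergence in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:backbone}]
We use case (a), writing $\lambda=\lambda_n(\alpha)$. A literal has gap one if it is
false in every optimal assignment, and gap zero otherwise. Thus $\nu$ is the law of
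$\beta_n(\alpha)/2$, and
\[
 \frac{d}{d\alpha}\,\frac{\E\en(F_n(\alpha))}n=\int w^k\,d\nu.
\]
Integrate~\eqref{eq:clausecost} over $[\alpha_c,\alpha_c+\eps]$. The densities at
which $n$ is not yet large enough form a set whose measure tends to zero, and all
the quantities involved are bounded. By Theorem~\ref{thm:main},
\[
 \int_{\alpha_c}^{\alpha_c+\eps}\lambda_n(\alpha)\,d\alpha=(1+o(1))\,\eps/L,
\]
with $n\to\infty$ taken first. Now integrate~\eqref{eq:tails} for the function
$f(2w)/w^d$, extended continuously from $[0,1/2]$ to $[0,1]$. Note that
$m_h\leq\E x\leq1/2$, by~\eqref{eq:sp} and the symmetry between $A$ and $A'$.
The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
The argument applies to any critical solution, while the integral in
Theorem~\ref{thm:backbone} does not depend on that choice. All critical solutions
therefore give the same measure $\sum_hh^{-1}\delta_{2m_h}$ on $(0,1]$. The moments
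$m_h$ are positive and strictly decreasing, so this measure determines them.
A law on $[0,1]$ is determined by its moments. The statement about minimizers
follows from Theorem~\ref{thm:AV}.
\end{proof}

\section{Scope and verification}
Since the lower bound uses one level, Theorem~\ref{thm:main} shows that the ratio
of the one-step prediction to the true energy tends to one at the threshold. We do
not prove that they are equal at any fixed density above it. The convergence
supplied by the proof is very slow, because Lemma~\ref{lem:expensive} gains only a
factor of order $\log\log\log(1/\eps)$. Theorem~\ref{thm:backbone} is proved in the
Poisson model and on average over the density, not at each density separately.

Theorems~\ref{thm:AV} and~\ref{thm:MP} are quoted from recent preprints and are not
reproved here. The remaining argument uses no numerical computation. It was
developed and written by a language model, and it has not been formalized or
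independently refereed.

\end{document}
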